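\documentclass[10pt]{iopart}
\usepackage{iopams}

\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title[On-line Learning with Restricted Training Sets]{On-line Learning with Restricted Training Sets: an Entropy Proof of the Single Pattern Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the equations of Heimel and Coolen for a perceptron with $N$ inputs which learns on-line from a fixed set of $\alpha N$ binary patterns. As $N\to\infty$ the local fields follow an effective single pattern process, and the student-teacher overlap, the autocovariance and the response function are the unique solution of a closed system on every finite time interval. The proof rests on one Fourier estimate for a positive generating functional. This bounds the relative entropy between a training pattern and a fresh pattern. Causality exhausts the bound, which forces the effective noise to be Gaussian. No mean-field theorem for discrete-time algorithms is used, and the learning rule is never differentiated. The result covers Lipschitz rules and rules with finitely many values, whether or not they are gradients, and in particular the linear, Hebb, Adaline, perceptron and Adatron rules.
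\end{abstract}

\section{Introduction}

The dynamics of learning from examples which are used more than once has been studied in statistical physics for over thirty years. Repetition correlates the student with the examples, so that the local fields cease to be Gaussian. Early work solved special rules \cite{RSC} or relied on a closure assumption \cite{CS}. In 2001 Heimel and Coolen \cite{HC} obtained closed equations for on-line learning with a general rule, by a formal saddle-point evaluation of a path integral. Rigorous results of this type began with large deviation analyses of spin glass dynamics \cite{BAG,Gru}. For learning problems they have mostly come from Gaussian conditioning and approximate message passing \cite{Bol,BM,CCM,Ger}, and lately from a cavity expansion \cite{DGPZ}. These techniques treat a bounded number of macroscopic steps, whereas on-line learning makes of order $N$ microscopic ones.

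The closest work to ours is that of Fan and Wang \cite{FW}, who bridged this gap. They freeze the updates over short time intervals and reduce the frozen process to approximate message passing. They then remove the discretization, using contraction estimates for stochastic Volterra equations with an operator-valued response, and a martingale bootstrap. Their model is in several respects wider than that of \cite{HC}, with multiple indices, mini-batches and general regularizers, and their convergence is almost sure. However, their rule must have bounded first and second derivatives, which among the five rules listed in \cite{HC} holds only for the linear one. A diffusion version of the problem is treated in \cite{NI}.

Here we give a short direct proof for the model of \cite{HC}. Suppose that the rule takes finitely many values. The student is a linear function of the patterns once the sequence of these values is fixed, so the average over the training set reduces to a Gaussian integral. Summing over all sequences bounds the entropy of the fields of a training pattern relative to those of a fresh pattern. But each value can almost always be predicted from slightly earlier fields, and each update is correlated in a known way with the next field increment. These two facts account for all of the available entropy, so what remains of the field is distributed as for a fresh pattern. The argument applies to the actual process. It needs no frozen dynamics, no message passing, no separate universality theorem and no response process.

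Several ingredients are borrowed. Deducing Gaussianity from an entropy inequality obtained by counting is the strategy of Backhausz and Szegedy \cite{BS} for eigenvectors of random regular graphs. Comparison with Gaussian disorder up to a factor $\rme^{o(N)}$ appears in \cite{DLZ}. Lemma \ref{lem:inn} is a form of the classical innovations representation \cite{Hit,Kai}, and section \ref{sec:disc} uses a discrete version of the usual occupation time estimate. Proposition \ref{prop:split} is a continuous-time counterpart of the decomposition given by Gaussian conditioning \cite{Bol,BM}. Gaussian integration by parts is used to define a response in \cite{NI}, and a leave-one-out bound on the fields is used in \cite{FW}. We prove what we need of all these.

Section \ref{sec:def} defines the model. Section \ref{sec:gen} contains the entropy argument. The closed equations and the theorem are stated at the start of section \ref{sec:eff}, and can be read straight after the definitions. The rest of that section completes the proof.

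\section{Definitions}\label{sec:def}

The training set consists of $p=\alpha N$ independent uniform patterns $\xi^\mu\in\{-1,1\}^N$. The teacher is $\tau\in\RR^N$. At step $m$ an index $\mu(m)$ is drawn uniformly and independently, and the student is updated with learning rate $\eta>0$ and decay $\gamma\ge0$:
\begin{equation}\label{eq:dyn}
\fl \sigma(m+1)=\rme^{-\gamma/N}\left[\sigma(m)+\frac{\eta}{\sqrt N}\,\xi^{\mu(m)}
F\left(\frac{\sigma(m)\cdot\xi^{\mu(m)}}{\sqrt N},\frac{\tau\cdot\xi^{\mu(m)}}{\sqrt N}\right)\right].
\end{equation}
We put $\sigma_t=\sigma(\lceil Nt\rceil)$ and fix an integer time horizon $T$. On $\RR^N$ we write $(v,v')=v\cdot v'/N$ and $\|v\|^2=(v,v)$, while $|\cdot|$ is the unnormalized Euclidean norm. Let $A$ be the matrix with rows $\xi^\mu/\sqrt N$. We call $(Av)^\mu$ the \emph{field} of $v$ on pattern $\mu$, and set $x_t=A\sigma_t$ and $y=A\tau$. A \emph{fresh} pattern is a uniform one independent of everything else. The training error $E_{\rm t}$ is the fraction of training patterns with $x_ty\le0$. The generalization error $E_{\rm g}$ is the probability of this event for a fresh pattern.

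The vectors $\tau$ and $\sigma_0$ are deterministic, with largest component $o(\sqrt N)$, and
\begin{equation}
\|\tau\|\to1,\qquad(\sigma_0,\tau)\to R_0,\qquad\|\sigma_0\|^2\to R_0^2+D_0,\qquad D_0>0 .
\end{equation}
Random initial weights, independent of the patterns and their order, are included by conditioning.

The rule $F$ is a Borel function which is continuous almost everywhere and is not almost everywhere zero. It is either a \emph{step rule}, meaning that it takes finitely many values, or a \emph{Lipschitz rule}, meaning that
\[
|F(x,y)-F(x',y)|\le C|x-x'|,\qquad |F(0,y)|\le C(1+|y|).
\]
The Hebb rule $\sgn y$ and the perceptron rule $\one_{xy\le0}\sgn y$ are step rules. The linear rule $y-x$, the Adaline rule $\sgn y-x$ and the Adatron rule $\one_{xy\le0}|x|\sgn y$ are Lipschitz rules.

In the proofs we replace $\sigma(m)$ by $\rme^{\gamma m/N}\sigma(m)$. This removes the decay and turns $\eta F$ into $F_t(x,y)=\eta\rme^{\gamma t}F(\rme^{-\gamma t}x,y)$. We abbreviate $f_t=F_t(x_t,y)$. Positive constants $c,C$ may depend on the model and on $T$, and differential equations are meant in integrated form.

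Besides the classical limit theorems and Azuma's inequality, we use three textbook facts. The operator norm of $A$ exceeds $C_\alpha+s$ with probability at most $2\rme^{-cNs^2}$ \cite[theorem 4.4.5]{Ver}. Relative entropy on a Polish space is given by the Donsker--Varadhan formula
\[
H(\nu|\nu')=\sup_w\left[\int\log w\,\rmd\nu-\log\int w\,\rmd\nu'\right],
\]
with $\log w$ bounded and continuous \cite[lemma 1.4.3]{DE}. Finally, the total variation distance is at most $\sqrt{H/2}$ (Pinsker's inequality).

\section{The generating functional}\label{sec:gen}

Throughout this section $F$ is a step rule with $n_F$ values. We first pass to a limit along a subsequence and collect its elementary properties. The generating functional will then determine the law of its fields.

\subsection{The limit $N\to\infty$}

Let $S\subset[0,T)$ be the set of times $m/N$ at which a given pattern is presented. To each $s\in S$ we attach the student field $X_s$ at that moment and the \emph{label} $\iota_s$, which is the value taken by $F$. Then
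\begin{equation}\label{eq:lin}
\sigma_t=\sigma_0+A^TU_t,\qquad U_t=\sum_{s\in S,\,s<t}\eta\rme^{\gamma s}\iota_s ,
\end{equation}
where $U_t$ has one entry for each pattern. By the law of large numbers for occupation numbers, the empirical law of $S$ tends to that of a Poisson process of rate $1/\alpha$, with all moments of $|S|$. Hence $\|\sigma_t-\sigma_s\|^2\le C|t-s|+o(1)$ uniformly, with probability tending to one.

We do not yet know that no single site carries a finite fraction of the student's norm, so we keep track of the heaviest sites. Enumerate the dyadic times as $t_1,t_2,\ldots$ and rank the sites by decreasing $\sum_n2^{-n}\sigma_{t_n,i}^2$. Let $e_j$ be $\sqrt N$ times the coordinate vector of the $j$th site. Then $(\sigma_{t_n},e_j)^2\le C2^n/j$.

The \emph{record} of a pattern consists of $(s,X_s,\iota_s)_{s\in S}$ and the fields of $\tau$, of the $e_j$ and of the $\sigma_{t_n}$. Consider the Gram matrix of these vectors, the empirical law $\nu$ of the records, and the law $\nu_0$ of the fields on a fresh pattern. These data are tight, because the fields have bounded mean square and the average of $\sum_{s\in S}X_s^2$ has bounded expectation. By the theorems of Prokhorov and Skorokhod, every subsequence has a further one along which we may assume that they converge almost surely. It is enough to identify the limit, which for the moment may be random. We keep the same symbols for it, and write $\av\cdot$ and $\av\cdot_0$ for averages under $\nu$ and $\nu_0$.

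The limiting Gram matrix defines a Hilbert space $\cH$. In it $\tau,e_1,e_2,\ldots$ are orthonormal, $\sigma_t$ extends to a continuous curve, and $\sigma_0\perp e_j$. The fields define an operator $A:\cH\to L^2(\nu)$ whose norm is bounded in terms of $\alpha$, and (\ref{eq:lin}) becomes
\begin{equation}\label{eq:adj}
(\sigma_t-\sigma_0,v)=\alpha\av{U_t\,Av}\qquad(v\in\cH).
\end{equation}
Let $\cH_t$ be the closed span of $\tau$, the $e_j$ and $(\sigma_s)_{s\le t}$. Let $\cU_t$ be the closed span of $(U_s)_{s\le t}$ in $L^2(\nu)$. Write $\sigma_t^\perp$ for the component of $\sigma_t$ orthogonal to $\tau$ and to all $e_j$.

Under $\nu_0$ the fields of the $e_j$ are independent signs. By Lindeberg's theorem and our ranking of the sites, the fields of vectors orthogonal to all $e_j$ are independent of these signs and are centred Gaussian, with covariance $(\cdot,\cdot)$. Patterns which are never presented are fresh, so under $\nu$ the fields have conditional law $\nu_0$ given $S=\emptyset$.

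Since $\mu(m)$ is uniform given the past, we have
\begin{equation}\label{eq:camp}
\alpha\Big\langle\sum_{s\in S}\phi_s(X_s)\Big\rangle=\int_0^T\av{\phi_t(x_t)}\,\rmd t
\end{equation}
for every non-negative or integrable $\phi_t(x)$ which is predictable from the record. Here the fields of $\cH_0$ count as known at time zero. To see this, take $\phi$ supported on a dyadic interval $(a,b]$, and there bounded and Lipschitz in $t$, $x$ and finitely many entries of the record up to time $a$. Fix the $n$ sites whose fields it involves. At finite $N$ the difference of the two sides is then a sum of martingale differences of size $O(1/N)$. Azuma's inequality makes it $o(1)$ simultaneously for all $N^n$ choices of sites. A countable family of such $\phi$ and the monotone class theorem give (\ref{eq:camp}).

\subsection{Discontinuities of the rule}\label{sec:disc}

We must check that the limiting labels still obey the rule. For this purpose we undo the rescaling by $\rme^{\gamma t}$ until (\ref{eq:occ}) has been used. Let $\chi(x,y)\ge0$ be smooth with compact support, and put $\bar\chi(y)=\int\chi\,\rmd x$. Define $\psi$ by $\partial_x^2\psi=\chi$ with $\psi=\partial_x\psi=0$ at $x=0$. It is convex in $x$, and $|\partial_x\psi|\le\bar\chi$.

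Follow $\psi(x^1,y^1)$ for pattern $1$ through the $NT$ steps. The end values, the effect of the decay and the first-order effect of the updates together have expectation at most $C[\EE\bar\chi(y^1)^2]^{1/2}$ in absolute value. Indeed the conditional mean update of $x^1$ is $\eta(AA^TF)^1/p$, whose root mean square is $O(1/N)$ by symmetry between the patterns.

The Taylor remainders are non-negative, and we keep only those steps which present a pattern $\xi$ with index $\mu\ne1$ for the first time. With probability tending to one, a fraction at least $c$ of the patterns is always available for this. Such a $\xi$ is fresh, so the remainder has conditional mean
\[
\frac{\eta^2}{2N^2}\,\chi(x^1,y^1)\,\EE_\xi[F^2(\xi\cdot\xi^1)^2]+O(N^{-3/2})
\ge\frac{c\,\chi(x^1,y^1)P^3-o(1)}{N}.
\]
Here $P$ is the probability that $F\ne0$ on a fresh pattern, and we used that $|\xi\cdot\xi^1|<P\sqrt N/2$ has probability at most $P/2+o(1)$. Let $O$ be a non-empty open set on which $F\ne0$. Symmetry and Fatou's lemma give
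\begin{equation}\label{eq:occ}
\EE\int_0^T\nu_0\{(x_t,y)\in O\}^3\,\av{\chi(x_t,y)}\,\rmd t\le C\av{\bar\chi(y)^2}_0^{1/2}.
\end{equation}
The discontinuities of $F$ form a closed null set. Let $\chi$ decrease to the indicator of a compact part of it. The right side tends to zero by Fubini's theorem. The first factor on the left is positive as long as $\sigma_t^\perp\ne0$. So, up to the first zero of $\sigma^\perp$, the pair $(x_t,y)$ is almost surely a continuity point for almost every $t$. By (\ref{eq:camp}) the same holds for each $(X_s,y)$. The relation between label and field therefore survives the limit: in the rescaled variables, the jump of $U$ at $s$ is $F_s(X_s,y)$.

The rows of $A$ have unit length, so an update of size $f$ changes $|\sigma-g|^2$ by exactly $2f\,(A(\sigma-g))^\mu+f^2$. We sum over the updates and pass to the limit, which the moment bounds above permit. With $q_t=\av{f_t^2}$, formula (\ref{eq:camp}) gives for $t\ge s$
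\begin{eqnarray}
\frac{\rmd}{\rmd t}\|\sigma_t-g\|^2=2\av{f_t\,A(\sigma_t-g)}+q_t\qquad&(g\in\cH_s),\label{eq:ito}\\
\frac{\rmd}{\rmd t}\,\alpha\av{(U_t-g)^2}=2\av{f_t\,(U_t-g)}+q_t&(g\in\cU_s).\label{eq:itoU}
\end{eqnarray}
The second identity comes in the same way from summing the jumps of $(U-g)^2$.

The right side of (\ref{eq:ito}) is at least $-\av{(A(\sigma_t-g))^2}\ge-C\|\sigma_t-g\|^2$. Taking $g$ in the span of $\tau$ and the $e_j$ gives $\|\sigma_t^\perp\|^2\ge D_0\rme^{-Ct}$. Thus $\sigma^\perp$ has no zero, and the above holds on all of $[0,T]$. Taking $g=0$ bounds $\|\sigma_t\|$ from above, by Gronwall's lemma. The density of $(x_t,y)$ under $\nu_0$ is then bounded below on bounded sets, and
\begin{equation}\label{eq:q}
c\le\rme^{-T/\alpha}\av{f_t^2}_0\le q_t\le C .
\end{equation}
These bounds depend on $F$ only through its constant of linear growth and a lower bound for $\int F^2$ over some fixed square.

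\subsection{Innovations}

Equations (\ref{eq:ito}) and (\ref{eq:itoU}) have the same form, so we can orthogonalize both curves at once. Let $\Delta$ run through the negative powers of two.

\begin{lemma}\label{lem:inn}
Let $a_t$ be a continuous curve in a Hilbert space, $\cK_0$ a closed subspace containing $a_0$, and $\cK_t$ the closed span of $\cK_0$ and $(a_s)_{s\le t}$. Suppose that
\[
\frac{\rmd}{\rmd t}\|a_t-g\|^2=2(b_t,a_t-g)+q_t\qquad(t\ge s,\ g\in\cK_s),
\]
with $\|b_t\|\le C$ and $c\le q_t\le C$.

{\rm(a)} For $g\in\cK_0$ and step functions $\phi$, the quantity $\|g+\int_0^T\phi\,\rmd a\|^2$ lies between two positive constant multiples of $\|g\|^2+\int_0^T\phi^2$.

{\rm(b)} Let $\hat a_k$ be the component of $a_{k\Delta}-a_{(k-1)\Delta}$ orthogonal to $\cK_0$ and to the earlier increments. Then $\|\hat a_k\|^2=\int_{(k-1)\Delta}^{k\Delta}q+O(\Delta^{3/2})$. As $\Delta\to0$ the sums $\sum_{k\Delta\le t}\hat a_k$ converge to a curve $B_t$ with orthogonal increments and $\|B_t\|^2=\int_0^tq$. The space $\cK_t$ is the orthogonal sum of $\cK_0$ and the closed span of $(B_s)_{s\le t}$.
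\end{lemma}

\begin{proof}
For $Y_t=g+\int_0^t\phi\,\rmd a$ the hypothesis gives
\begin{equation}\label{eq:Y}
\frac{\rmd}{\rmd t}\|Y_t\|^2=2\phi_t(b_t,Y_t)+\phi_t^2q_t .
\end{equation}
The first term is at most $\phi_t^2q_t/2+C\|Y_t\|^2$ in absolute value. Gronwall's lemma in both directions proves (a).

Let $P_t$ project on $\cK_t$, and $P_t^\Delta$ on the span of $\cK_0$ and the grid values of $a$ up to time $t$. The hypothesis implies $\rmd(a_t,g)/\rmd t=(b_t,g)$. Hence $\hat a_k$ is the $k$th increment of $a_t-\int_0^tP_s^\Delta b_s\,\rmd s$. Its norm follows from the hypothesis with $g=a_{(k-1)\Delta}$, since $\|a_t-a_s\|^2\le C|t-s|$ by (a). Continuity gives $P_t^\Delta\uparrow P_t$, so the sums converge to $B_t=a_t-a_0-\int_0^tP_sb_s\,\rmd s$. The increments of $B$ after time $s$ are orthogonal to $\cK_s$.

Finally let $\Pi$ project on the closed span of $\cK_0$ and $B$. Then $\Pi Y_t$ satisfies (\ref{eq:Y}) with $\Pi P_tb_t$ in place of $b_t$. Therefore $\|\Pi Y_T\|\ge c\|Y_T\|$ on a dense subset of $\cK_T$, and $\Pi$ is the identity on $\cK_T$. As $\cK_t$ is orthogonal to the later increments of $B$, the last assertion follows.
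\end{proof}

We apply the lemma to $\sigma$ with $\cK_0=\cH_0$, and to $U$ with $\cK_0=\{0\}$ and inner product $\alpha\av{\cdot\,\cdot}$. Call the grid increments $h_k$ and $u_k$, for $k\le K=T/\Delta$, and the limit curves $B_t$ and $M_t$ respectively. Put
\begin{equation}
c_k=\|\hat h_k\|^2,\qquad\lambda_k=\alpha\av{\hat u_k^2},\qquad\beta_k=\sqrt{c_k/\lambda_k}=1+O(\sqrt\Delta).
\end{equation}
By (\ref{eq:adj}), $\alpha\av{u_l\,A\hat h_k}=(h_l,\hat h_k)$, which is zero for $l<k$ and $c_k$ for $l=k$. Thus
\begin{equation}\label{eq:corr}
\alpha\av{\hat u_k\,A\hat h_k}=c_k .
\end{equation}

\subsection{Disorder average}

The next estimate concerns finite $N$. Let $\varphi_\delta$ be the density of an $N\times K$ matrix with independent centred Gaussian entries of variance $\delta^2$.

\begin{lemma}\label{lem:dis}
Fix $K$, $n$, $L$ and $\delta>0$. Let $v$ be a deterministic $N\times n$ matrix with $|v|^2\le LN$. Let $u$ be a deterministic $p\times K$ matrix whose rows satisfy $\sum_\mu|u^\mu|^4\le LN$, and put $\Lambda=u^Tu/N$. Let $w_\mu$ be $L$-Lipschitz functions of $(Av)^\mu$ with values in $[1/L,L]$. Then, uniformly in these data and in $h\in\RR^{N\times K}$,
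\[
\det(2\pi\Lambda)^{N/2}\,\EE\Big[\varphi_\delta(h-A^Tu)\prod_\mu w_\mu\Big]\le\rme^{o(N)}\prod_\mu\EE w_\mu .
\]
\end{lemma}

\begin{proof}
By Fourier inversion and the independence of the patterns, the expectation on the left is at most
\[
\int\frac{\rmd\omega}{(2\pi)^{NK}}\,\rme^{-\delta^2|\omega|^2/2}\prod_\mu
\Big|\EE\Big[w_\mu\,\rme^{-\rmi\xi^\mu\cdot\omega u^\mu/\sqrt N}\Big]\Big| .
\]
Each factor is at most $\EE w_\mu$, so for a large constant $L'$ the region $|\omega|^2>L'N$ is negligible. Elsewhere, let $J$ be the set of sites at which the row of $\omega$ or of $v$ has length above $N^{1/4}$. Since $|J|=O(\sqrt N)$, there are $\rme^{o(N)}$ possible sets $J$. Let $P_J$ project on the vectors which vanish on $J$ and are orthogonal to the columns of $v$. Its rank is $N-o(N)$.

Suppose $|u^\mu|\le a$. Condition on the entries of $\xi^\mu$ in $J$ and replace the others by standard Gaussians. By Lindeberg's theorem this changes the $\mu$th factor, and also $\EE w_\mu$, by a uniform $o(1)$. The Gaussian vector $P_J\xi^\mu$ is independent of $(1-P_J)\xi^\mu$, which determines $w_\mu$, so it can be integrated out. As $w_\mu\ge1/L$ and $|\omega u^\mu|^2/N$ is bounded, the factor is at most
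\[
\exp\left[-|P_J\omega u^\mu|^2/2N+o(1)\right]\EE w_\mu .
\]
Using this bound also for the patterns with $|u^\mu|>a$ costs at most $\exp(LL'N/a^2)$, which is $\rme^{o(N)}$ if $a\to\infty$ slowly. For each $J$ we are left with
\[
\fl\int\frac{\rmd\omega}{(2\pi)^{NK}}\exp\left[-\frac{\delta^2}2|\omega|^2-\frac12\Tr(\omega^TP_J\omega\Lambda)\right]
=\rme^{o(N)}\det[2\pi(\Lambda+\delta^2)]^{-N/2}.
\]
Since $\det\Lambda\le\det(\Lambda+\delta^2)$, this proves the lemma.
\end{proof}

\subsection{Entropy balance}

Fix $\Delta$ and condition on the order of presentation. Every sequence $\iota$ of $NT$ labels, whether or not the student produces it, defines through (\ref{eq:lin}) a matrix $u(\iota)$ of grid increments of $U$, and hence a matrix $\Lambda(\iota)$. Every choice of $n$ sites defines a list $v=(\tau,\sigma_0,e_1,\ldots,e_n)$.

Let $w$ be a continuous function of a pattern's presentation times, its labels and its fields of $(v,h)$. We take it Lipschitz in the fields, with $\log w$ bounded. Let $\bar w$ be its average over uniform labels and a fresh pattern, with the times held fixed. Let $\rho_v(h)$ be a Gaussian density under which each $h_k$ is a fixed linear combination of $v,h_1,\ldots,h_{k-1}$ plus independent noise of a fixed variance per site. For a large constant $L$, our generating functional is
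\begin{equation}\label{eq:Z}
\fl Z[w]=\frac1{n_F^{NT}N^n}\sum_{\iota,\,{\rm sites}}\int_{|h|^2\le LN}\rmd h\,\rho_v(h)
\det[2\pi\Lambda(\iota)]^{N/2}\varphi_\delta(h-A^Tu(\iota))\prod_\mu\frac{w_\mu}{\bar w_\mu}.
\end{equation}
Apply lemma \ref{lem:dis} with $(v,h)$ in place of $v$. The average over $\iota$ then factorizes over the patterns and cancels the denominators, and $\rho_v$ has integral one. So $\EE Z\le\rme^{o(N)}$, and by Markov's inequality $\log Z\le o(N)$ with probability tending to one.

For a lower bound keep only the true labels, the $n$ heaviest sites, and those $h$ within distance $2\delta\sqrt{NK}$ of the true increments $A^Tu$. This ball has $\varphi_\delta$-mass at least $1/2$. On it the logarithm of the other factors varies by $O(\delta N)$. Take logarithms, divide by $N$, and let $N\to\infty$ and then $\delta\to0$. The determinant of $\Lambda$ tends to $\prod_k\lambda_k$. The resulting inequality holds almost surely for countable dense families of $w$ and $\rho$, so we may optimize afterwards. As $n\to\infty$, the best $\rho$ makes $N^{-1}\log\rho_v(h)$ tend to $-\frac12\sum_k\log(2\pi\rme c_k)$. Hence
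\[
\alpha\av{\log w-\log\bar w}\le T\log n_F+\sum_k\left(\frac12+\log\beta_k\right).
\]
Extend $\nu_0$ by giving the fresh pattern an independent Poisson set $S$ with uniform labels. Jensen's inequality gives $\av{\log\bar w}\le\log\av w_0$. Restrict both laws to $S$, the labels, and the fields of $\cH_0$ and of $h_1,\ldots,h_K$. The Donsker--Varadhan formula now yields
\begin{equation}\label{eq:ent}
\alpha H(\nu|\nu_0)\le T\log n_F+\sum_k\left(\frac12+\log\beta_k\right).
\end{equation}

We next show that causality uses up this bound. Let $g_k$ be the field of $\hat h_k$, defined under both laws as a limit in $L^2(\nu+\nu_0)$. Under $\nu_0$ the $g_k$ are independent centred Gaussians with variances $c_k$, independent of $S$, the labels and the fields of $\cH_0$. Define a third law $\nu_1$ by drawing $S$ and the fields of $\cH_0$ as under $\nu_0$, and then repeating the following two steps for $k=1,\ldots,K$.
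\begin{enumerate}
\item Predict each label in the $k$th time interval by inserting $x_{(k-1)\Delta}$ in the rule in place of the current field. Use the prediction with probability $1-\varepsilon$, and otherwise use a uniform label. Call the resulting probabilities $\pi_s$.
\item Draw $g_k$ from the Gaussian law with mean $\beta_k\hat u_k$ and variance $c_k$. The labels drawn so far determine $\hat u_k$, and $g_k$ then determines $x_{k\Delta}$.
\end{enumerate}
By construction
\[
\log\frac{\rmd\nu_1}{\rmd\nu_0}=\sum_{s\in S}\log[n_F\pi_s(\iota_s)]
+\sum_k\frac{2\beta_k\hat u_kg_k-\beta_k^2\hat u_k^2}{2c_k}.
\]
Under $\nu$ the mean number of wrong predictions is, by (\ref{eq:camp}),
\[
\frac1\alpha\int_0^T\nu\{F_t(x_t,y)\ne F_t(x_{\Delta\lfloor t/\Delta\rfloor},y)\}\,\rmd t .
\]
This tends to zero with $\Delta$, because $x_t$ is continuous in mean square and avoids the discontinuities. Let $\varepsilon\to0$ slowly with $\Delta$. Using $\alpha\av{|S|}=T$ and (\ref{eq:corr}), we find
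\[
\alpha\Big\langle\log\frac{\rmd\nu_1}{\rmd\nu_0}\Big\rangle=T\log n_F+\sum_k\left(\beta_k-\frac12\right)-o(1).
\]
Subtracting this from (\ref{eq:ent}) leaves
\begin{equation}\label{eq:zero}
\alpha H(\nu|\nu_1)\le\sum_k(1+\log\beta_k-\beta_k)+o(1)\le o(1)\qquad(\Delta\to0).
\end{equation}

\begin{proposition}\label{prop:split}
Define $V:\cH\to\cU_T$ by $V=0$ on $\cH_0$ and $VB_t=M_t$, and put $W=A-V$. Under $\nu$ the variables $(Wv)_{v\in\cH}$ are independent of $S$ and have the law of the fields of a fresh pattern.
\end{proposition}

\begin{proof}
By lemma \ref{lem:inn}, $V$ is well defined, and $\sqrt\alpha\,V$ maps the orthogonal complement of $\cH_0$ in $\cH_t$ isometrically onto $\cU_t$. Jointly with $S$ and the fields of $\cH_0$, the variables $g_k-\beta_k\hat u_k$ have under $\nu_1$ the law which the $g_k$ have under $\nu_0$. By (\ref{eq:zero}) and Pinsker's inequality the same is true under $\nu$, up to $o(1)$ in total variation. The $\hat u_k$ are orthogonal and $\beta_k\to1$ uniformly, so
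\[
\sum_{k\Delta\le t}(g_k-\beta_k\hat u_k)\to AB_t-M_t=WB_t\qquad\mbox{in }L^2(\nu).
\]
Under $\nu_0$ the sum $\sum_{k\Delta\le t}g_k$ tends to the field of $B_t$. Since $\cH_0$ and $B$ span $\cH$, the result follows.
\end{proof}

\section{Effective single pattern process}\label{sec:eff}

We state the result in the original variables. Given order parameters $(R,D,G)$, take a standard Gaussian $y$, a centred Gaussian process $z$ with covariance $D$, and a Poisson process $S$ of rate $1/\alpha$, all independent. The effective process with bias $\theta$ is the finite recursion
\begin{equation}\label{eq:x}
x_t=R_ty+z_t+\theta_t+\sum_{s\in S,\,s<t}G_{ts}f_s,\qquad f_t=\eta F(x_t,y).
\end{equation}
Averages are taken at $\theta=0$ unless indicated otherwise. With $Q_t=D_{tt}+R_t^2$ and $t>s$, the closed equations are
\begin{eqnarray}
(\partial_t+\gamma)R_t=\av{yf_t},\label{eq:R}\\
(\partial_t+\gamma)D_{ts}=\av{f_t(x_s-R_sy)},\label{eq:D}\\
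(\partial_t+2\gamma)Q_t=2\av{f_tx_t}+\av{f_t^2},\label{eq:Q}\\
(\partial_t+\gamma)G_{ts}=\Gamma_t[G_{\cdot s}],\qquad
\Gamma_t[\theta]\equiv\frac{\rmd}{\rmd\varepsilon}\av{f_t}_{\varepsilon\theta}\Big|_{\varepsilon=0}.\label{eq:G}
\end{eqnarray}
The initial values are $R_0$, $D_{00}=D_0$ and $G_{s+,s}=1$, and we set $G_{ts}=0$ for $t\le s$. These are the equations of section 4 of \cite{HC}, in the limit where their auxiliary time step vanishes.

We need a class in which to solve them. Give every function of time the value zero at time $-1$, and write $g(I)=g_b-g_a$ for an interval $I=(a,b]$. For $-1=s_0<0\le s_1<\cdots<s_n\le T$ let $I_j=(s_{j-1},s_j]$, and put
\[
\nabla g=\big(g(I_j)/\sqrt{|I_j|}\big)_{j\le n},\qquad\Sigma=\mbox{the covariance matrix of }\nabla z .
\]
Call a measurable triple $(R,D,G)$ \emph{regular} if there is an $L$ such that $|R_t|\le L$, every such $\Sigma$ has its spectrum in $[1/L,L]$, and each $G_{\cdot s}$ is absolutely continuous on $(s,T]$ with $\int_s^T(\partial_tG_{ts})^2\rmd t\le L$.

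\begin{theorem}\label{thm}
Under the assumptions of section \ref{sec:def}, equations (\ref{eq:x})--(\ref{eq:G}) have exactly one regular solution on $[0,T]$. As $N\to\infty$, the following hold in probability for any fixed times in $[0,T]$. The overlaps converge,
\[
(\sigma_t,\tau)\to R_t,\qquad(\sigma_t,\sigma_s)\to D_{ts}+R_tR_s .
\]
The empirical law of $(y^\mu,x^\mu_{t_1},\ldots,x^\mu_{t_n})$ over the training set converges weakly to the law given by (\ref{eq:x}) with $\theta=0$. The errors converge,
\[
E_{\rm t}(t)\to\av{\one_{x_ty\le0}},\qquad E_{\rm g}(t)\to\frac1\pi\arccos\frac{R_t}{\sqrt{Q_t}} .
\]
\end{theorem}

For the proof we again remove the decay. This multiplies $x_t$, $z_t$ and $R_t$ by $\rme^{\gamma t}$ and $G_{ts}$ by $\rme^{\gamma(t-s)}$. It preserves regularity, and gives the same equations with $\gamma=0$ and $f_t=F_t(x_t,y)$.

\subsection{Response to a bias}\label{sec:resp}

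Fix $t$ and a regular $D$, and condition on $S$ and $y$. Let $s_1<\cdots<s_{n-1}$ be the points of $S$ before $t$, let $s_n=t$, and put $d=\min(1,|I_1|,\ldots,|I_n|)$. Bounding $d^{-3/4}$ by a sum over pairs of points shows that, for every constant $C$,
\begin{equation}\label{eq:gap}
\sup_{t\le T}\av{C^nd^{-3/4}}<\infty .
\end{equation}
The map from $(z_{s_j})$ to $(x_{s_j})$ shifts each coordinate by a function of the earlier ones, so it preserves Lebesgue measure. The conditional density of $(x_{s_j})$ is therefore, up to a factor depending only on the times,
\begin{equation}\label{eq:dens}
\fl(\det\Sigma)^{-1/2}\exp\left(-\frac12\zeta\cdot\Sigma^{-1}\zeta\right),\qquad
\zeta=\nabla\Big(x-Ry-\theta-\sum_{j<n}G_{\cdot s_j}F_{s_j}(x_{s_j},y)\Big).
\end{equation}
This is smooth in $\theta$ for any measurable rule. Differentiation gives
\begin{equation}\label{eq:score}
\Gamma_t[\theta]=\av{f_t\;\nabla z\cdot\Sigma^{-1}\nabla\theta},\qquad|\Gamma_t[\theta]|\le C\sup_{s\le t}|\theta_s| .
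\end{equation}
Indeed $|\nabla\theta|\le2\sqrt{n/d}\,\sup|\theta|$, and for bounded $R$ and $G$ each fixed moment of $x_{s_j}$ given $S$ is at most $C^n$. So (\ref{eq:gap}) justifies both the differentiation and the bound. Thus $\Gamma_t$ is a finite signed measure on $[0,t]$. If $F$ is bounded, the bound holds for every measurable $G$ and around any bias.

Finally, let $(g,z)$ be jointly centred Gaussian and independent of $(y,S)$. Regressing $g$ on $\nabla z$ and comparing with (\ref{eq:score}) gives
\begin{equation}\label{eq:ibp}
\av{f_tg}=\Gamma_t[\av{z_\cdot\,g}] .
\end{equation}

\subsection{Step rules}\label{sec:step}

We show that the limit of section \ref{sec:gen} is a regular solution. Put
\[
R_t=(\sigma_t,\tau),\qquad\theta^j_t=(\sigma_t,e_j),\qquad z_t=W\sigma_t^\perp,\qquad D_{ts}=(\sigma_t^\perp,\sigma_s^\perp).
\]
The covariance $D$ is regular by lemma \ref{lem:inn}(a). For the lower bound, note that $\phi_0\sigma_0^\perp+\int\phi\,\rmd\sigma^\perp$ equals $g+\int\phi\,\rmd\sigma$ for some $g\in\cH_0$ with $\|g\|^2\ge\phi_0^2D_0$. The upper bound is preserved by projection.

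Since $V\sigma_t\in\cU_t$, the same lemma gives $V\sigma_t=\int_0^tG_{ts}\,\rmd U_s$. The kernel $G_{t\cdot}\in L^2$ is continuous in $t$, so we can choose it jointly measurable. By proposition \ref{prop:split},
\[
x_t=W\sigma_t+V\sigma_t=R_ty+z_t+\sum_j\theta^j_t\,Ae_j+\int_0^tG_{ts}\,\rmd U_s ,
\]
where $y$, $z$, $S$ and the signs $Ae_j$ are independent. The process $W\sigma_t$ is adapted, and has a continuous version by Kolmogorov's criterion. The right side is therefore predictable, and by (\ref{eq:camp}) it also equals $X_t$ at the presentation times. So $x$ obeys (\ref{eq:x}) with bias $\sum_j\theta^jAe_j$.

This bias vanishes. By (\ref{eq:ito}), $\partial_t\theta^j_t=\av{f_t\,Ae_j}$. Reversing the sign $Ae_j$ changes the bias by $2\theta^j$, so (\ref{eq:score}) gives $|\partial_t\theta^j_t|\le C\sup_{s\le t}|\theta^j_s|$. As $\theta^j_0=0$, we get $\theta^j=0$. In particular the student field on a fresh pattern is Gaussian. Equations (\ref{eq:R})--(\ref{eq:Q}) now follow from (\ref{eq:ito}) with $g=0$, $\tau$ and $\sigma_s$.

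To find the equation for $G$, take $v\perp\cH_0$ and insert $A=V+W$ in (\ref{eq:adj}). Given all the fields $W$, the set $S$ is still Poisson and $f_t$ depends only on its past. Hence $\alpha\av{U_tWv}=\int_0^t\av{f_rWv}\rmd r$, and (\ref{eq:ibp}) gives
\[
(\sigma_t,v)=\alpha\av{U_t\,Vv}+\int_0^t\Gamma_r[(\sigma_\cdot,v)]\,\rmd r .
\]
Now $(\sigma_t,v)=\alpha\av{V\sigma_t\,Vv}$, and $Vv$ ranges over $\cU_T$. It follows that
\[
V\sigma_t=U_t+\int_0^t\Gamma_r[V\sigma_\cdot]\,\rmd r .
\]
The measures $\Gamma_r$ are uniformly bounded, so this linear Volterra equation has a unique solution, given by iteration. That solution is $\int_0^t\tilde G_{ts}\,\rmd U_s$, where $\tilde G$ is the bounded solution of $\tilde G_{ts}=\one_{t>s}+\int_0^t\Gamma_r[\tilde G_{\cdot s}]\rmd r$. Thus for each $t$ we have $G_{ts}=\tilde G_{ts}$ for almost every $s$. Poisson points avoid null sets, so we may replace $G$ by $\tilde G$ without changing the process or $\Gamma$. This proves (\ref{eq:G}).

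For later use we bound $\partial_tG$ without reference to $\sup|F|$. Let $I$ be the interval $I_j$ which contains $s$. Separating the unit jump of $G_{\cdot s}$ from its continuous part, and applying Cauchy--Schwarz to (\ref{eq:score}), gives
\[
(\partial_tG_{ts})^2\le Cq_t\av{|\nabla G_{\cdot s}|^2}\le C\av{|I|^{-1}}+C\int_s^t(\partial_rG_{rs})^2\,\rmd r .
\]
Summing over the possible endpoints of $I$,
\[
\fl\av{|I|^{-1}}\le1+\frac1\alpha\int_0^s\frac{\rmd a}{t-a}+\frac1{\alpha^2}\int_0^s\!\int_s^t\frac{\rmd b\,\rmd a}{b-a}\le C(1+|\log(t-s)|).
\]
This is integrable in $t$, so Gronwall's lemma applies. The solution is therefore regular, and its constant $L$ depends on $F$ only in the way described after (\ref{eq:q}).

\subsection{Uniqueness and stability}\label{sec:stab}

Consider two regular solutions with the same initial values and the same constant $L$. We allow them different rules, with a common constant of linear growth, which differ by at most $C\kappa(1+x^2+y^2)$, where $0\le\kappa\le1$. Write $\delta$ for the difference between the two solutions. Let $\ell_t$ be the least number such that
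\[
\fl|\delta R(I)|\le\ell_t|I|^{3/8},\qquad|\delta G(I,s)|\le\ell_t|I|^{3/8},\qquad|\delta D(I,J)|\le\ell_t(|I||J|)^{3/8}
\]
for all $s$ and all intervals with endpoints in $\{-1\}\cup[0,t]$. It is finite by regularity and (\ref{eq:R}), since the unit jumps of the two kernels $G$ cancel. Put $\ell'_t=\ell_t+\sqrt\kappa$. We claim that
\begin{equation}\label{eq:stab}
\ell_T\le C\sqrt\kappa .
\end{equation}

Interpolate linearly between the two sets of data $(R,D,G,F)$ in the density (\ref{eq:dens}). The derivative of each entry of $\Sigma$ is at most $\ell_td^{-1/4}$. At fixed $x$, the derivative of $\zeta$ is at most $\ell_td^{-1/8}+\kappa d^{-1/2}$ times a polynomial in $n$, $|x|$ and $|y|$. Now consider the average given $S$ of any of
\[
yf_t,\qquad f_t^2,\qquad f_tf_{s_j},\qquad\sqrt d\,f_t\,\zeta\cdot\Sigma^{-1}\nabla\theta\quad(\sup|\theta|\le1).
\]
It is bounded by $C^n$. By differentiation along the interpolation, it changes by at most
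\[
C^n\min(1,\ell_td^{-1/4}+\kappa d^{-1/2})\le C^nd^{-1/4}\ell'_t .
\]
Write $\Xi_t[\psi]=\av{f_t\sum_{s\in S,s<t}\psi_sf_s}$. Averaging over $S$ with (\ref{eq:gap}), and using Cauchy--Schwarz for $\Xi$, we obtain $|\Xi_t[\psi]|\le C\|\psi\|_{L^2}$ and
\begin{equation}\label{eq:rhs}
\fl|\delta\av{yf_t}|+|\delta\av{f_t^2}|\le C\ell'_t,\qquad
|\delta\Gamma_t[\theta]|\le C\ell'_t\sup|\theta|,\qquad
|\delta\Xi_t[\psi]|\le C\ell'_t\|\psi\|_{L^2}.
\end{equation}
So the right sides of (\ref{eq:R}) and (\ref{eq:G}) change by at most $C\ell'_t$.

For $D$, put $\tilde x=x-Ry$. If $J$ ends no later than $t$, then by (\ref{eq:ibp})
\[
\av{f_t\,\tilde x(J)}=\Gamma_t[D(\cdot,J)]+\Xi_t[G(J,\cdot)] .
\]
Regularity bounds both $\sup|D(\cdot,J)|$ and $\|G(J,\cdot)\|_{L^2}$ by $C|J|^{1/2}$. Hence this average changes by at most $C\ell'_t|J|^{3/8}$. For $I=(a,b]\subset[0,T]$ and $J$ to the left of $I$, equations (\ref{eq:R})--(\ref{eq:Q}) say that
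\[
\fl D(I,J)=\int_I\av{f_t\,\tilde x(J)}\,\rmd t,\qquad
D(I,I)=\int_I\left[2\av{f_t(\tilde x_t-\tilde x_a)}+\av{f_t^2}\right]\rmd t .
\]
Cutting at their endpoints and at $0$ splits any two intervals into boundedly many pairs of these types, apart from the pair $I=J=(-1,0]$, on which $\delta D=0$. By H\"older's inequality, $\int_I\ell'\le|I|^{3/4}(\int_0^t\ell'^4)^{1/4}$ for $I\subset[0,t]$. Altogether
\[
\ell_t^4\le C\int_0^t(\ell_s^4+\kappa^2)\,\rmd s ,
\]
and Gronwall's lemma proves (\ref{eq:stab}).

With $\kappa=0$ this is uniqueness. For a step rule all subsequential limits therefore have the same deterministic overlaps and field laws, which gives convergence in probability. The errors converge because $(x_t,y)$ has a density, by (\ref{eq:dens}), and because the fields on a fresh pattern tend to a non-degenerate Gaussian pair with variances $Q_t$ and $1$ and covariance $R_t$. This proves theorem \ref{thm} for step rules.

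\subsection{Lipschitz rules}\label{sec:lip}

Clip a Lipschitz rule $F$ at $\pm1/\kappa$ and round it to a grid of mesh $\kappa$. Shift the grid so that the rounding thresholds have null preimages. The result is a step rule $F^\kappa$ with
\begin{equation}\label{eq:round}
|F^\kappa(x',y)-F(x,y)|\le C|x'-x|+C\kappa(1+x^2+y^2).
\end{equation}
By section \ref{sec:step}, the solutions for small $\kappa$ are regular with a common constant. By (\ref{eq:stab}) they converge as $\kappa\to0$. The limit is regular, and the estimates of section \ref{sec:stab} on the right sides show that it solves the equations for $F$. Adding finitely many fixed times to the $s_j$ in (\ref{eq:dens}) shows that the laws of the fields converge as well.

It remains to compare the two students at finite $N$, driven by the same patterns in the same order. All expectations below are restricted to the event that $A$ without its first row has norm at most $C_\alpha$, or to the smaller event that $A$ itself does. We first show that $\EE(x^1_t)^4\le C$.

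Let $\sigma'$ be the student which skips pattern $1$, with fields $x'$, and put $Y=N+|\tau|^2+|\sigma'|^2$. A step raises $Y$ by at most $C[1+(x'^\mu)^2+(y^\mu)^2]$. This is at most $CY$, and its average over $\mu$ is at most $CY/N$. So $\EE Y^2$ grows by a factor at most $1+C/N$ per step. Since $\sigma'$ is independent of $\xi^1$, we get $\EE(x'^1_t)^4\le3\EE\|\sigma'_t\|^4\le C$.

Next put $Y'=|\sigma-\sigma'|^2$. A step with $\mu\ne1$ raises $Y'$ by at most $C(x^\mu-x'^\mu)^2$, and the same reasoning applies. A step with $\mu=1$ has probability $1/p$ and raises $Y'^2$ by at most $C[Y'^2+1+(x'^1)^4+(y^1)^4]$. Hence $\EE Y'^2\le C$. As $(x^1-x'^1)^2\le Y'$, the fourth moment bound follows, and by symmetry it holds for every pattern.

Now let $\sigma^\kappa$ be the student with rule $F^\kappa$. By (\ref{eq:round}), a step raises $|\sigma^\kappa-\sigma|^2$ by at most
\[
C\,[(A(\sigma^\kappa-\sigma))^\mu]^2+C\kappa^2[1+(x^\mu)^4+(y^\mu)^4].
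\]
Averaging over $\mu$ and iterating gives $\EE\|\sigma_t^\kappa-\sigma_t\|^2\le C\kappa^2$, uniformly in $N$. This controls the overlaps, and also the fields on training patterns and on fresh patterns in mean square. Letting $N\to\infty$ and then $\kappa\to0$ gives their convergence. The errors converge as before, and theorem \ref{thm} is proved.

\section{Conclusion}

We have derived the single pattern equations from an upper bound on one positive generating functional. The saddle-point evaluation is replaced by the inequality $1+\log\beta\le\beta$ in (\ref{eq:zero}). The retarded self-interaction is the map $V$ which sends the innovations of the student to those of a pattern's own updates. Accordingly $G_{ts}$ is the student's response at time $t$, measured along a pattern, to the update made by that pattern at time $s$. We do not define it through an infinitesimal perturbation at finite $N$, which for a step rule would miss the discontinuities.

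The derivation in \cite{HC} states no regularity conditions, but some are needed. Binary patterns give only countably many initial fields, so changing $F$ on a null set can freeze an undamped student without altering the limit equations. Nor can $D_0>0$ simply be dropped. With $F=\one_{x\ne0}$ and $\gamma=0$, the zero student never moves, whereas a generic student of vanishing norm follows the rule $F=1$. For Lipschitz rules this cannot happen. The last estimate of section \ref{sec:lip}, applied to two initial states, shows that the overlaps and field laws for $D_0=0$ are the limits of those for $D_0\downarrow0$.

Our two classes contain every rule considered in \cite{HC}, but we make no claim for rules outside them. The theorem concerns finite times. The reduction of the stationary state to four scalars, which \cite{HC} proposes as a hypothesis, is a separate question and is not settled here.

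\end{document}
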